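# Information Limits and Optimal Thresholds for Estimation and Detection from Unlabeled Binary Quantized Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amplitude estimation and detection are studied for a known signal of length $K$, observed by $N$ binary quantizers whose time indexes are lost. First, nonasymptotic bounds on the Fisher information are derived for every signal shape and every choice of thresholds. Up to a remainder that does not depend on $K$, the information lost with the labels lies between two explicit mean squared errors: those of guessing the weight of a row from $N-1$ bits and from $2N-2$ bits.

Furthermore, the thresholds are optimized. The thresholds that are best for labeled data can leave no information at all, and random thresholds can leave an amount that stays bounded as $K$ grows. The best thresholds lose only a fraction $(c+o(1))/\sqrt N$ of the best labeled information. The exact constant $c$ is determined whenever $N\to\infty$ and $N=o(K^4)$, and the exponent $4$ cannot be increased. The optimum is approached by summing one function over the received rows, without estimating the permutation.

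## I. Introduction

Spoofed clocks, network delays and anonymity requirements can all deprive a fusion center of the labels of its data. Wang et al. [1] formulate this problem for one-bit samples. They develop a joint maximum likelihood estimator of the amplitude and the permutation, together with the corresponding detector. Their approximate analysis indicates that the permutation is recovered once $N$ is of order $K^{2\alpha}\log K$, with $\alpha=1$ for a ramp and $\alpha\approx2$ for random shapes. They attribute the approach to labeled performance in their simulations to this recovery.

Recovery conditions for shuffled linear models are given in [2]–[4]. In [5], Gaussian regression coefficients are estimated consistently at noise levels where the labels cannot be recovered. In [6], the posterior of a one-dimensional random matching is described. Error exponents for unlabeled detection between fixed hypotheses are obtained in [7], [8]. In [9], [10], the divergence between a permuted sample and an i.i.d. sample is bounded. In [11], the Fisher constant of a shuffled histogram is computed for two fixed distributions on a fixed alphabet. In [12], the labeled information is compared with that of an unlabeled statistic at a single frequency.

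Two basic questions about the model of [1] are, to our knowledge, left open by these works. How much information about the amplitude survives for a given signal and given thresholds? How much can survive if the thresholds are chosen well? For labeled data both answers are classical [13]. Without labels the likelihood is a permanent, all $K$ rows may have different distributions, and the alphabet of a row grows with $N$.

The contributions of this paper are as follows. First, Proposition 1 bounds the unlabeled information $I$ from both sides for arbitrary deterministic signals and thresholds. Second, Propositions 2 and 3 characterize when the labels are dispensable and evaluate random thresholds. Third, our main result, Proposition 4, solves the threshold design problem:
$$\max_{\boldsymbol\tau} I=\Big(1-\frac{c+o(1)}{\sqrt N}\Big)\max_{\boldsymbol\tau} I_{\rm lab},$$
where $I_{\rm lab}$ is the labeled information and $c>0$ is given by a one-dimensional convex problem. Thus the number of quantizers needed for a given efficiency does not grow with the signal length.

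Several classical ideas are used: the missing information principle [14], the Hoeffding decomposition [15], the Efron–Stein inequality [16], and a discrete form of the relation between posterior variance and the slope of the posterior mean [17]. The design problem turns out to resemble zero-delay source–channel coding [18]. Its solution contains the cube-root compander of [19], and our converse localizes the argument behind Shannon's lower bound [20].

Sections II and III give the model and preliminaries. Section IV treats given thresholds, and Section V optimizes them. Section VI evaluates an example, and Section VII concludes.

*Notation:* $\mathcal B(n,p)$ is the binomial distribution and $b_n(t;p)$ is its probability mass function. The standard Gaussian density is $\varphi$. The letter $C$ denotes constants that do not depend on $K$, $N$ or the thresholds.

## II. Problem Setup

As in [1], quantizer $j\le N$ compares $h_i\theta+w_{ij}$ with a threshold $\tau_i$ at time $i\le K$. The shape $(h_i)$ and the thresholds are known, and the noise variables $w_{ij}$ are i.i.d. Each bit passes through a binary channel with flipping probabilities $q_0,q_1$. The numbers of ones in the $K$ rows are therefore independent, with
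$$Y_i\sim\mathcal B(N,p_i),\qquad p_i=G(h_i\theta-\tau_i),\qquad G(x)=q_0+(1-q_0-q_1)\Pr(x+w_{11}>0).$$

The rows arrive in an unknown order. Shuffling them at random before processing does not increase the worst-case risk over that order. After shuffling, the multiset $M=\{Y_1,\dots,Y_K\}$ is sufficient, so we take $M$ as the observation.

Throughout, the $h_i$ are uniformly bounded and the offsets $h_i\theta-\tau_i$ lie in a fixed compact interval $\mathcal X$. On $\mathcal X$, the function $G$ is twice continuously differentiable, $0<G<1$ and $G'\ne0$. Put $\mathcal P=G(\mathcal X)$. At a given $\theta$, choosing the thresholds is the same as choosing $p_1,\dots,p_K\in\mathcal P$.

## III. Preliminaries

### A. Fisher information with and without labels

For $p\in\mathcal P$ define
$$v(p)=p(1-p),\qquad k(p)=\frac{G'(G^{-1}(p))}{v(p)},\qquad J(p)=k(p)^2v(p).$$
Write $v_i=v(p_i)$, and call $a_i=h_ik(p_i)$ the *weight* of row $i$. The labeled score and Fisher information are
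$$S=\sum_ia_i(Y_i-Np_i),\qquad I_{\rm lab}=N\sum_iv_ia_i^2=N\sum_ih_i^2J(p_i).$$
The score of $M$ is $\mathrm E[S|M]$. Its variance $I$ satisfies
$$I_{\rm lab}-I=\mathrm E\,\mathrm{Var}(S|M).\tag{1}$$

The unlabeled Cramér–Rao bound is $1/I$. The *efficacy* of a statistic $F=F(M)$ is
$$\mathrm{eff}(F)=\frac{(\partial_\theta\mathrm EF)^2}{\mathrm{Var}F}=\frac{\mathrm{Cov}(F,S)^2}{\mathrm{Var}F},$$
taken as zero for constant $F$. It is the inverse variance of the locally unbiased estimator obtained by rescaling $F$. At $\theta=0$ it is the usual figure of merit of a weak-signal detector that thresholds $F$. For an additive statistic $F=\sum_if(Y_i)$, which needs no labels, orthogonal projection gives
$$I\ \ge\ \mathrm{eff}(F)\ \ge\ I_{\rm lab}-\sum_i\mathrm{Var}\big(a_iY_i-f(Y_i)\big).\tag{2}$$

### B. Binomial estimates

Stirling's formula and Pinsker's inequality give, for $p\in\mathcal P$ and $n\ge1$,
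$$b_n(t;p)\le Cn^{-1/2}e^{-(t-np)^2/n}.\tag{3}$$
Let $Y,Y'$ be independent $\mathcal B(N,p)$ variables. For every function $g$,
$$\mathrm{Var}\,g(Y)\le Nv(p)\sum_t\big(g(t+1)-g(t)\big)^2b_{N-1}(t;p),\tag{4}$$
$$\tfrac12\mathrm E\big[(Y-Y')^2g(Y+Y')\big]=Nv(p)\sum_tg(t+1)\,b_{2N-2}(t;p).\tag{5}$$
Inequality (4) is the Efron–Stein inequality. It suffices to check (5) for $g(t)=z^t$. With $\phi=(1-p+pz)^N$, the left side is then $\phi^2(z\partial_z)^2\log\phi=Nv(p)z(1-p+pz)^{2N-2}$, as required.

## IV. Information in Unlabeled Data

### A. Arbitrary signals and thresholds

Consider guessing the weight of a single row from $n$ bits. With $T_i\sim\mathcal B(n,p_i)$, put
$$D_n=\min_\beta\ N\sum_iv_i\,\mathrm E\big(a_i-\beta(T_i)\big)^2.$$
The minimizer $\beta_n(t)$ is the average of the $a_i$ with weights $v_ib_n(t;p_i)$. Hence
$$D_n=I_{\rm lab}-Q_n(\mathbf a),\qquad Q_n(\mathbf a)=N\sum_{t=0}^n\frac{\big(\sum_iv_ia_ib_n(t;p_i)\big)^2}{\sum_iv_ib_n(t;p_i)}.\tag{6}$$
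Let $D_n^R$ be defined like $D_n$, with the squared error replaced by its minimum with $R^2$. If $R\ge\max_{i,j}|a_i-a_j|$, then $D_n^R=D_n$.

**Proposition 1.** *Let $\delta=\max_{i,j}|p_i-p_j|$. For all $K,N\ge1$, all signals, all thresholds and all $R>0$,*
$$D^R_{2N-2}-CR^2N(1+\delta\sqrt N)\ \le\ I_{\rm lab}-I\ \le\ D_{N-1},\tag{7}$$
*where $C$ depends only on $\mathcal P$. In particular,*
$$D_{2N-2}-CN^{3/2}\max_ia_i^2\ \le\ I_{\rm lab}-I\ \le\ D_{N-1}.\tag{8}$$

*Proof:* For the upper bound, take $f(y)=\sum_{t<y}\beta_{N-1}(t)$ in (2) and apply (4).

For the lower bound, we construct a variable $A$ with $\mathrm E[A|M]=0$. By (1) and $\mathrm E(S-\mathrm E[S|M]-A)^2\ge0$, any such variable satisfies
$$I_{\rm lab}-I\ge2\mathrm E[SA]-\mathrm EA^2.\tag{9}$$

*1) Construction.* Write $P_i(y)=b_N(y;p_i)$ and
$$\Gamma(y,y')=\sum_lP_l(y)P_l(y'),\qquad \pi_i(t)=\frac{P_i(y)P_i(y')}{\Gamma(y,y')},\qquad t=y+y'.$$
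The probability vector $\pi(t)$ depends only on $t$, since $\pi_i(t)\propto p_i^t(1-p_i)^{2N-t}$.

Let $c_i(t)$ be $a_i-\beta(t)$ clipped to $[-R,R]$. By continuity, $\beta(t)$ can be chosen so that
$$\sum_i\pi_i(t)c_i(t)=0.\tag{10}$$
Define
$$A_{ij}(y,y')=\big(c_i(t)-c_j(t)\big)(y-y')\frac{P_j(y)P_i(y')}{\Gamma(y,y')},\qquad A=\sum_{i<j}A_{ij}(Y_i,Y_j).$$
Note that $A_{ij}(y,y')=A_{ji}(y',y)$ and
$$P_i(y)P_j(y')A_{ij}(y,y')=P_i(y)P_i(y')\,\pi_j(t)\big(c_i(t)-c_j(t)\big)(y-y').\tag{11}$$
Exchanging $y$ and $y'$ changes the sign of (11) and leaves $M$ unchanged. Thus every summand of $A$ has conditional mean zero given $M$.

*2) The main term.* Let $Y_i'$ be an independent copy of $Y_i$, and put $g_i=(Y_i-Y_i')c_i(Y_i+Y_i')$. Summing (11) over $j$ and $y'$ and using (10) shows that $\mathrm E[A|Y_i]=\mathrm E[g_i|Y_i]$.

Since $g_i$ is antisymmetric, its projections on $Y_i$ and on $Y_i'$ are orthogonal and have equal norms. The Hoeffding decomposition therefore gives
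$$\mathrm EA^2\le\tfrac12\sum_i\mathrm Eg_i^2+\mathcal E,\qquad \mathcal E=\sum_{i<j}\mathrm EA_{ij}(Y_i,Y_j)^2.$$
Antisymmetry also gives $\mathrm E[SA]=\frac12\sum_ia_i\mathrm E[(Y_i-Y_i')g_i]$. So (9) yields
$$I_{\rm lab}-I\ge\tfrac12\sum_i\mathrm E\big[(Y_i-Y_i')^2(2a_ic_i-c_i^2)\big]-\mathcal E,$$
where $c_i$ is evaluated at $Y_i+Y_i'$.

By (10), the sum is unchanged if $a_i$ is replaced by $a_i-\beta$. Moreover,
$$2(a_i-\beta)c_i-c_i^2\ge\min\{(a_i-\beta)^2,R^2\}.$$
Identity (5) now gives $I_{\rm lab}-I\ge D^R_{2N-2}-\mathcal E$.

*3) The remainder.* Direct substitution gives
$$\mathrm EA_{ij}^2=\sum_t\pi_i(t)\pi_j(t)\big(c_i(t)-c_j(t)\big)^2m_{ij}(t),\qquad m_{ij}(t)=\sum_{y+y'=t}(y-y')^2P_j(y)P_i(y').$$
Put $x=(y-Np_j)/\sqrt N$ and $x'=(y'-Np_i)/\sqrt N$. Then
$$(y-y')^2\le2N\big[(x-x')^2+N(p_i-p_j)^2\big].$$
For fixed $t$, the sum $x+x'$ is fixed and $x-x'$ runs over a grid of step $2/\sqrt N$. Hence (3) implies
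$$m_{ij}(t)\le C\sqrt N\,\big[1+N(p_i-p_j)^2\big]e^{-(t-Np_i-Np_j)^2/(2N)}.$$
The points $Np_i+Np_j$ lie in an interval of length $2N\delta$. Consequently,
$$\mathcal E\le CR^2\sqrt N\Big[\sqrt N+N\delta+N\sum_{t=0}^{2N}\mathrm{Var}_t(p)\Big],\tag{12}$$
where the subscript $t$ means that $p=p_i$ with probability $\pi_i(t)$.

Let $\ell(p)=p/(1-p)$. Then $\pi_i(t+1)\propto\pi_i(t)\ell(p_i)$, which also defines $\pi(2N+1)$. Since $\ell'\ge1$ and $\ell$ is bounded on $\mathcal P$,
$$\mathrm E_{t+1}p-\mathrm E_tp=\frac{\mathrm{Cov}_t(p,\ell(p))}{\mathrm E_t\ell(p)}\ge\frac{\mathrm{Var}_t(p)}C.$$
Summing over $t$ gives $\sum_t\mathrm{Var}_t(p)\le C\delta$. Inserting this in (12) proves (7). Taking $R=2\max_i|a_i|$ gives (8). ∎

### B. When the labels are dispensable

The next result says that, for $N=o(K^2)$, the labels are dispensable exactly when the weight of a typical row can be read from its own count. Its time index need not be recoverable.

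**Proposition 2.** *For any sequence of signals and thresholds with $N=o(K^2)$, one has $I_{\rm lab}-I=o(KN)$ if and only if $D_{N-1}=o(KN)$.*

*Proof:* Put $n=N-1$. By (8), it suffices to show that $D_{2n}=o(KN)$ implies $D_n=o(KN)$. We may assume $n\ge1$.

Given $T\sim\mathcal B(n,p_i)$, draw $T'\sim\mathcal B(n,T/n)$ and guess $\beta_{2n}(T+T')$. The guess is bounded, and randomization cannot improve on $D_n$.

Except with probability $2e^{-2u^2}$, we have $|T/n-p_i|\le u/\sqrt n$. In that case the likelihood ratio of $\mathcal B(n,T/n)$ to $\mathcal B(n,p_i)$ has second moment $(1+(T/n-p_i)^2/v_i)^n\le e^{Cu^2}$. The Cauchy–Schwarz inequality gives
$$\frac{D_n}{KN}\le Ce^{Cu^2}\Big(\frac{D_{2n}}{KN}\Big)^{1/2}+Ce^{-2u^2}.$$
Take the limit along the sequence, and then let $u\to\infty$. ∎

### C. Conventional thresholds

With labels, it is optimal to place every $p_i$ at a maximizer $p_*$ of $J$. The counts are then exchangeable, so $I=NJ(p_*)(\sum_ih_i)^2/K$. This vanishes for a zero-mean signal. Random thresholds, which are used in the second experiment of [1], can also be poor.

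**Proposition 3.** *Let $(h_i,\tau_i)$ be i.i.d. copies of a fixed pair $(h,\tau)$, with their values known to the fusion center. Put $p=G(h\theta-\tau)$.*

*(a) If $N\to\infty$ and $N=o(K^2)$, then $I/(KN)\to\mathrm E\big[J(p)\,\mathrm E[h|p]^2\big]$ in probability.*

*(b) If $\mathrm E[h|p]=0$, then $\mathrm EI\le CN^{3/2}$ for every $K$.*

*(c) If $p$ has a bounded density, $K\to\infty$ and $N/K^2\to\infty$, then $I/(KN)\to\mathrm E[J(p)h^2]$ in probability.*

*Proof:* By (6) and (8),
$$Q_{N-1}(\mathbf a)\le I\le Q_{2N-2}(\mathbf a)+CN^{3/2}.$$
Let $n$ be $N-1$ or $2N-2$. Write $a_i=\bar a(p_i)+\tilde a_i$, where $\bar a(p)=k(p)\mathrm E[h|p]$. Given the $p_i$, the $\tilde a_i$ are independent, centered and bounded. By (3),
$$\mathrm EQ_n(\tilde{\mathbf a})\le CN\sum_t\max_{p\in\mathcal P}b_n(t;p)\le CN^{3/2}.$$
This proves (b).

For any continuous $g$ on $[0,1]$, the guess $g(T_i/n)$ shows that
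$$\limsup\frac1{KN}\mathrm E\Big[N\sum_iv_i\bar a(p_i)^2-Q_n(\bar{\mathbf a})\Big]\le\mathrm E\big[v(p)(\bar a(p)-g(p))^2\big].$$
The bracket on the left is nonnegative, and the right side can be made arbitrarily small. Since $\sqrt{Q_n}$ is a seminorm, (a) follows from the law of large numbers.

For (c), take $n=N-1$ and guess the weight of the row whose $p_j$ is nearest to $T_i/n$. An error requires $|p_j-p_i|\le2|T_i/n-p_i|$ for some $j\ne i$, which has probability at most $CK/\sqrt N$. Thus $\mathrm ED_{N-1}=o(KN)$. ∎

Part (b) applies at $\theta=0$ whenever $h$ has mean zero and is independent of $\tau$.

## V. Optimal Thresholds for Estimation and Detection

### A. The optimal information

Each threshold now has two tasks. It must keep its quantizers near their most sensitive point, and it must move them far enough from that point for the count to reveal $h_i$. We determine the best compromise under two assumptions.

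**(A1)** $J$ has a unique maximizer $p_*$, in the interior of $\mathcal P$, and for some $\gamma>0$,
$$J(p)=J_*\Big[1-\gamma\frac{(p-p_*)^2}{v_*}+o\big((p-p_*)^2\big)\Big].$$
Here $J_*,v_*,k_*$ denote values at $p_*$.

**(A2)** $h_i=H(i/K)$ for a fixed Lipschitz waveform $H$ on $[0,1]$. For $U$ uniform on $[0,1]$, the amplitude $H(U)$ has a density $\nu$.

Ramps and sinusoids satisfy (A2). Define
$$\omega(h)=h^2\nu(h)^{2/3},\qquad Z=\int\nu(h)^{1/3}dh<\infty.$$
Let $\omega^*$ be the nonincreasing function on $(0,Z)$ that has the same distribution under Lebesgue measure as $\omega$ has under $\nu^{1/3}dh$. It is positive, and $\int\omega^*=\int h^2\nu$. Put
$$V=\min_r\int_0^Z\Big[\gamma\,\omega^*(z)\,r(z)^2+\frac1{8\,r'(z)^2}\Big]dz,\tag{13}$$
where $r$ ranges over increasing, locally absolutely continuous functions on $[0,Z)$ with $r(0)=0$.

**Proposition 4 (main result).** *Assume (A1) and (A2), and fix $\theta$. Then $0<V<\infty$. If $N\to\infty$ and $N=o(K^4)$, then*
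$$\max_{\boldsymbol\tau}I=NJ_*\sum_ih_i^2-\big(V+o(1)\big)J_*K\sqrt N.\tag{14}$$
*For every $\varepsilon>0$, Algorithm 1 below, with a suitable fixed threshold map, has efficacy at least the right side of (14) with $V+\varepsilon$ in place of $V$.*

The first term in (14) is the optimal labeled information. The constant announced in Section I is therefore $c=V/\int h^2\nu$.

The proof occupies Subsections B–D. Define the normalized loss
$$\Lambda(\boldsymbol\tau)=\frac1K\sum_ih_i^2\sqrt N\Big(1-\frac{J(p_i)}{J_*}\Big)+\frac{I_{\rm lab}-I}{J_*K\sqrt N}.\tag{15}$$
Then (14) says that $\min_{\boldsymbol\tau}\Lambda\to V$.

### B. The variational problem

In terms of $y=1/r'$, the objective in (13) is
$$\gamma\int_0^Z\omega^*(z)\Big(\int_0^z\frac1y\Big)^2dz+\frac18\int_0^Zy^2.$$
On the nonnegative cone of $L^2(0,Z)$, it is convex, coercive and finite at $y=1$. It is lower semicontinuous by Fatou's lemma. Hence it has a minimizer. Since $\omega^*>0$, the corresponding $r$ is finite on $[0,Z)$, and $0<V<\infty$. From now on, $r$ denotes this minimizer.

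Replace $r'$ by $(1+\epsilon\eta)r'$, with $\eta$ bounded, and differentiate at $\epsilon=0$. This gives
$$\big(2r'(z)\big)^{-3}=\gamma\int_z^Z\omega^*r\qquad\text{for almost every }z.\tag{16}$$

For an integrable function $\lambda\ge0$ on $\mathbb R$, define
$$W(\lambda)=\int_0^Z\inf_{\xi\in\mathbb R}\Big[\gamma\,\omega^*(z)\xi^2+\tfrac32\lambda(\xi)^{2/3}\Big]dz-\int\lambda.$$
We claim that
$$\sup\{W(\lambda):\lambda\ge0\text{ continuous with compact support}\}\ge V.\tag{17}$$

Set $\lambda(\pm r(z))=\gamma\int_z^Z\omega^*r$ for $z<Z$, and set $\lambda=0$ elsewhere. This function is continuous and tends to zero at infinity. By (16), for fixed $z_0\in(0,Z)$,
$$\frac d{dz}\Big[\gamma\omega^*(z_0)r(z)^2+\tfrac32\lambda(r(z))^{2/3}\Big]=2\gamma\,r(z)r'(z)\big(\omega^*(z_0)-\omega^*(z)\big).$$
Since $\omega^*$ is nonincreasing, the infimum in $W$ at $z_0$ is attained at $\xi=r(z_0)$. Equation (16) also gives
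$$\tfrac32\lambda(r)^{2/3}=\frac3{8r'^2},\qquad \int\lambda=2\int_0^Z\lambda(r)r'\,dz=\int_0^Z\frac{dz}{4r'^2}.$$
Thus $W(\lambda)=V$. Finally, $(\lambda-\epsilon)_+$ has compact support and satisfies $W((\lambda-\epsilon)_+)\ge V-\frac32Z\epsilon^{2/3}$. This proves (17).

### C. Construction of the thresholds

Split the range of $H$ into finitely many intervals of positive length. A *threshold map* is a function $\xi$ that is affine and nonconstant on each interval, such that the images of the intervals have disjoint closures. For such a map there is a smooth, compactly supported $g$ with $g(\xi(h))=h$.

---

**Algorithm 1: Threshold design and additive statistic**

1. Set $p_i=p_*+\sqrt{v_*}\,N^{-1/4}\xi(h_i)$ and $\tau_i=h_i\theta-G^{-1}(p_i)$.
2. Set $\psi(p)=k(p)\,g\big(N^{1/4}(p-p_*)/\sqrt{v_*}\big)$, and tabulate $f(y)=N\int_{p_*}^{y/N}\psi(p)\,dp$.
3. Output $F=\sum_if(Y_i)$, summing the rows in the order received.

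---

For large $N$, the function $\psi$ is supported in the interior of $\mathcal P$, and we extend it by zero.

*1) Performance of a fixed map.* Put $\zeta_i=(Y_i-Np_i)/\sqrt{Nv_i}$. Since $\psi(p_i)=a_i$, Taylor's theorem gives
$$f(Y_i)-f(Np_i)-a_i(Y_i-Np_i)=\tfrac12v_i\zeta_i^2\,\psi'(\tilde p_i),$$
with $\tilde p_i$ between $p_i$ and $Y_i/N$. Uniformly in $i$,
$$N^{-1/4}\psi'(\tilde p_i)=\frac{k_*}{\sqrt{v_*}\,\xi'(h_i)}+O\big(N^{-1/4}(1+|\zeta_i|)\big).$$
Each moment of $\zeta_i$ is uniformly bounded, and $\mathrm{Var}\,\zeta_i^2\to2$ uniformly. Hence
$$\mathrm{Var}\big(a_iY_i-f(Y_i)\big)=J_*\sqrt N\Big[\frac1{2\xi'(h_i)^2}+o(1)\Big].$$
By (2), (15) and (A1),
$$\Lambda\le\frac1K\sum_i\Big[\gamma h_i^2\xi(h_i)^2+\frac1{2\xi'(h_i)^2}\Big]+o(1).\tag{18}$$
The same bound holds with $\mathrm{eff}(F)$ in place of $I$ in (15). As $K,N\to\infty$, the right side of (18) tends to
$$\mathcal F(\xi)=\int\Big[\gamma h^2\xi(h)^2+\frac1{2\xi'(h)^2}\Big]\nu(h)\,dh.$$

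*2) Choice of the map.* It remains to show that $\inf_\xi\mathcal F(\xi)\le V$. Fix $B>0$. Define $\tilde r$ by $\tilde r(0)=0$, with $\tilde r'=\min(r',B)$ on $(0,Z)$ and $\tilde r'=B$ afterwards. Its objective in (13) is at most $V+Z/(8B^2)$.

Divide the range of $H$ into $2^m$ intervals of equal length $d$. Each has positive probability, because $H$ is continuous. On each interval, let $\nu_m$ be the average of $\nu$, and let $\omega_m$ be $\nu_m^{2/3}$ times the conditional mean of $h^2$.

List the intervals by decreasing $\omega_m$. Let $z_l$ be the total $\nu_m^{1/3}dh$-measure of the first $l$ intervals, and put $\Delta z_l=z_l-z_{l-1}$. Map one half of the $l$th interval affinely onto $[\tilde r(z_{l-1}),\tilde r(z_l)]$, and map the other half onto the negative of this set.

The $l$th interval has probability $(\Delta z_l)^3/d^2$, and on it $|\xi'|=2(\tilde r(z_l)-\tilde r(z_{l-1}))/d$. Its contribution to $\mathcal F$ is therefore at most
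$$\gamma\omega_m\tilde r(z_l)^2\Delta z_l+\frac{(\Delta z_l)^3}{8(\tilde r(z_l)-\tilde r(z_{l-1}))^2}\ \le\ \gamma\omega_m\tilde r(z_l)^2\Delta z_l+\int_{z_{l-1}}^{z_l}\frac{dz}{8\tilde r'^2},\tag{19}$$
by Jensen's inequality.

As $m\to\infty$, we have $\nu_m\to\nu$ almost everywhere and in $L^1$. So $\nu_m^{1/3}\to\nu^{1/3}$ in $L^1$, and $\omega_m\to\omega$ almost everywhere. The rearrangements $\omega_m^*$, extended by zero, then converge almost everywhere to $\omega^*$. They all have integral $\int h^2\nu$, so they converge in $L^1$ by Scheffé's lemma. Also $\Delta z_l\le d^{2/3}\to0$ and $z_{2^m}\to Z$. Summing (19) gives
$$\limsup_m\mathcal F\le V+Z/(8B^2).$$

Shrinking each image slightly makes the closures disjoint, at arbitrarily small cost. Letting $B\to\infty$ proves $\limsup\min_{\boldsymbol\tau}\Lambda\le V$ and the assertion about Algorithm 1.

### D. Converse for all thresholds

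Take any sequence of thresholds, and put $\xi_i=N^{1/4}(p_i-p_*)/\sqrt{v_*}$. Before letting $N\to\infty$, fix the following:

- a continuous $\lambda\ge0$ that vanishes for $|\xi|\ge L$;
- a compact set $\mathcal H$ on which the restriction of $\nu$ is positive and continuous;
- a number $B>0$;
- a number $R>0$ with $R^2\ge(1+B^2/2)(\max\lambda/\min_{\mathcal H}\nu)^{2/3}$.

By (A1), uniformly in $i$,
$$\sqrt N\big(1-J(p_i)/J_*\big)\ge\gamma\min(\xi_i^2,L^2)-o(1).\tag{20}$$

*1) Reduction to one row.* Reveal the labels of all rows with $|\xi_i|>L$. By (1), this can only decrease $I_{\rm lab}-I$.

Apply (7) to the remaining rows, with truncation level $R|k_*|N^{-1/4}$ and $\delta\le LN^{-1/4}$. The remainder is $O(N^{3/4})$, which is $o(K\sqrt N)$ because $N=o(K^4)$. With $n=2N-2$ and $T_i\sim\mathcal B(n,p_i)$, we obtain a function $\beta$ such that
$$\frac{I_{\rm lab}-I}{J_*K\sqrt N}\ge\frac1K\sum_{|\xi_i|\le L}\mathrm E\min\Big\{\frac{\sqrt N\,(a_i-\beta(T_i))^2}{k_*^2},R^2\Big\}-o(1).\tag{21}$$

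Choose a row at random by setting $i=\lceil KU\rceil$. Write $h=H(U)$, $\xi=\xi_i$, $T=T_i$ and $\zeta=(T-np_i)/\sqrt{nv_i}$. For $t/n\in\mathcal P$, define
$$\hat h(t)=\frac{\beta(t)}{k(t/n)},\qquad \hat\xi(t)=\frac{N^{1/4}(t/n-p_*)}{\sqrt{v_*}}.$$
We work on the event
$$\Omega=\{|\xi|\le L,\ |\zeta|\le B,\ h\in\mathcal H\},$$
and put $X=N^{1/4}(h-\hat h(T))$ there.

On $\Omega$, we have $T/n=p_i+O(N^{-1/2})$ and $|h-h_i|\le C/K=o(N^{-1/4})$. Hence, uniformly on $\Omega$,
$$\hat\xi(T)=\xi+o(1),\qquad N^{1/4}\big(a_i-\beta(T)\big)/k_*=(1+o(1))X+o(1).$$
The right side of (21) is therefore at least $\mathrm E[\min(X^2,R^2);\Omega]-o(1)$.

*2) A pointwise inequality.* Let $s=s(h,T)=\big(\lambda(\hat\xi(T))/\nu(h)\big)^{1/3}$. On $\Omega$,
$$\min(X^2,R^2)\ \ge\ s^2\Big(1+\frac{\zeta^2}2\Big)-s^2\exp\Big(\frac{\zeta^2}2-\frac{X^2}{s^2}\Big)\mathbf 1\{|X|\le R\},\tag{22}$$
where the right side is read as zero if $s=0$. For $|X|\le R$, this is the inequality $e^x\ge1+x$. For $|X|>R$, it follows from the choice of $R$.

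The local de Moivre–Laplace theorem gives, uniformly on $\Omega$,
$$b_n(T;p_i)=(1+o(1))\,(2\pi nv_*)^{-1/2}e^{-\zeta^2/2}.\tag{23}$$
So the first term on the right of (22) contributes
$$c_B\,\mathrm E\big[(\lambda(\xi)/\nu(h))^{2/3};\,h\in\mathcal H\big]+o(1),\qquad c_B=\int_{-B}^B\Big(1+\frac{z^2}2\Big)\varphi(z)\,dz.$$

*3) Eliminating the thresholds.* In the second term of (22), the factor $e^{\zeta^2/2}$ cancels against (23). The expectation of that term on $\Omega$ is thus at most
$$\frac{1+o(1)}{\sqrt{2\pi nv_*}}\sum_{t:\,\lambda(\hat\xi(t))>0}\lambda(\hat\xi(t))\int_{\mathcal H_t}\frac1{s(h,t)}\exp\Big(-\frac{\sqrt N(h-\hat h(t))^2}{s(h,t)^2}\Big)dh,\tag{24}$$
where $\mathcal H_t=\{h\in\mathcal H:|h-\hat h(t)|\le RN^{-1/4}\}$. Here we used $s^2\nu=\lambda/s$.

By uniform continuity of $\nu$ on $\mathcal H$, the function $s(\cdot,t)$ is constant on $\mathcal H_t$ up to a factor $1+o(1)$, uniformly in $t$. Each integral in (24) is therefore at most $(1+o(1))\sqrt\pi N^{-1/4}$.

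The points $\hat\xi(t)$ form a grid of step $N^{1/4}/(n\sqrt{v_*})$. Hence (24) is at most
$$\sqrt{\frac n{2N}}\int\lambda+o(1)=\int\lambda+o(1).$$

*4) Passing to the limit.* Combine these estimates with (15) and (20). Clipping $\xi$ to $[-L,L]$ does not change $\lambda(\xi)$, so
$$\liminf\Lambda\ge\int_{\mathcal H}\inf_{\xi\in\mathbb R}\big[\gamma\,\omega(h)\xi^2+c_B\lambda(\xi)^{2/3}\big]\nu(h)^{1/3}dh-\int\lambda.$$
Let $B\to\infty$, so that $c_B\uparrow3/2$. By Lusin's theorem, $\mathcal H$ can be increased to exhaust $\{\nu>0\}$ up to a null set. Monotone convergence gives $\liminf\Lambda\ge W(\lambda)$.

By (17), $\liminf\Lambda\ge V$. This completes the proof of Proposition 4. ∎

### E. Range of validity and label recovery

The next result shows that (14) fails beyond $N\asymp K^4$.

**Proposition 5.** *Assume (A1) and (A2). If $\rho=N/K^4\to\infty$, then $\min_{\boldsymbol\tau}\Lambda=O(\rho^{-1/2}\log\rho)\to0$.*

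*Proof:* Put $p_i=p_*+id/\sqrt N$ with $d^2=4\log\rho$. Since $Kd/\sqrt N\to0$, these points eventually lie in $\mathcal P$, and $|a_i-a_j|\le C|i-j|/K$. The first term of (15) is at most $CK^2d^2/\sqrt N=Cd^2/\sqrt\rho$.

Given $T\sim\mathcal B(N-1,p_i)$, guess the weight of the row $\hat\jmath$ whose probability is nearest to $T/(N-1)$. Hoeffding's inequality gives $\Pr(|\hat\jmath-i|\ge l)\le2e^{-l^2d^2/4}$ for $l\ge1$. Thus $D_{N-1}\le CN/(K\rho)$. By (7), the second term of (15) is at most $C/\sqrt\rho$. ∎

Two further consequences deserve mention. First, the proof of (18) does not use (A2), and it is uniform in $K$. The map $\xi(h)=h$ therefore gives $\Lambda=O(1)$ for every bounded signal of every length.

Second, in the range $N=o(K^4)$, Algorithm 1 succeeds although almost no label can be recovered. Fix $m$ and group the rows into blocks of $m$ consecutive indexes. In all but a vanishing fraction of the blocks, the $p_i$ differ by $O(N^{-1/4}/K)=o(N^{-1/2})$, so the laws of the rows merge in total variation. No rule can then label more than a fraction $1/m+o(1)$ of the rows correctly on average, and $m$ is arbitrary.

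## VI. Numerical Example

We evaluate the asymptotic constant analytically for Gaussian noise of variance $\sigma_w^2$ and an error-free channel, with $0$ in the interior of $\mathcal X$. In this case
$$p_*=\tfrac12,\qquad J_*=\frac2{\pi\sigma_w^2},\qquad \gamma=\frac\pi2-1.$$
For the ramp $H(u)=2u-1$, we have $Z=2^{2/3}$, $\omega^*(z)=2^{-2/3}(1-z/Z)^2$ and $c=3V$.

The trial function $r(z)=b(1-\sqrt{1-z/Z})$ gives the value $\gamma b^2/84+1/b^2$ in (13). Optimizing $b$ yields $V\le\sqrt{\gamma/21}$.

For a lower bound, put $x=|\xi|/b$ and take
$$\tfrac32\lambda(\xi)^{2/3}=2^{1/3}\gamma b^2(1-x)_+^5(1+5x)/30.$$
The infimum in $W$ is attained at the same trial function, and
$$W(\lambda)=\tfrac3{70}\gamma b^2-\kappa\gamma^{3/2}b^4,\qquad \kappa=\Big(\frac2{45}\Big)^{3/2}\int_0^1(1-x)^{15/2}(1+5x)^{3/2}dx<0.00218.$$
Sections V-C and V-D imply $W(\lambda)\le V$. Optimizing $b$ again gives
$$0.477<c<0.495.$$

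The trial function corresponds to the map $\xi(h)=b\,\mathrm{sgn}(h)(1-\sqrt{|h|})$, which is not monotone. The strongest samples of both signs are placed nearest the most sensitive operating point, and the weak samples are moved outward. For this same ramp, the thresholds that are optimal with labels retain a vanishing fraction of the information.

## VII. Conclusion

The Fisher information in unlabeled binary quantized samples has been bounded from both sides, for arbitrary signals and thresholds, through the problem of guessing the weight of one row. For $N\to\infty$ and $N=o(K^4)$, the smallest possible relative loss is $(c+o(1))/\sqrt N$, with $c$ determined by (13). An additive statistic approaches this optimum without recovering the permutation.

The criterion is local, as it is in the labeled theory. The thresholds are tuned to $\theta=0$ for weak-signal detection and to a nominal amplitude for estimation. The converse concerns the model of [1], in which all quantizers of a row share one threshold. The constant in the boundary regime $N\asymp K^4$ is not determined here.
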